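# Sharp Clipping Thresholds for Time-Parallel Gauss–Newton Rollouts of Nonlinear Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Time-parallel policy-gradient methods compute closed-loop trajectories by Gauss–Newton (GN) iterations. Nguyen and Cui showed that, for a stable closed loop and the equilibrium initialization, the iteration count is bounded independently of the horizon $T$ if the Jacobians are clipped at a cap that is exponentially small in the settling time. This letter determines how large the cap $a$ in their iteration can be. The count is bounded in $T$ for all smooth $\rho$-contractions if and only if $\min\{a,\rho\}\le(1-\rho)/2$. For $L$-Lipschitz closed loops of arbitrary dimension whose $b$-step map contracts by $1/4$, with $L\ge1$ and $b\ge2$, the critical cap is $3/(8\sum_{j<b}L^j)$ up to a factor $1+1/L$. For $L>1$, it is exponentially small in $b$ already in the plane. Above these thresholds, we construct systems whose error forms a traveling pulse, so that $\Omega(T)$ iterations are needed, even after $C^1$-small perturbations. Everywhere above the contraction threshold, the pulse of a three-dimensional contraction can simulate a Turing machine, which makes horizon-independent convergence undecidable.

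**Index Terms**—Nonlinear control, policy optimization, parallel computing, Gauss–Newton method, lower bounds.

## I. Introduction

Tuning a feedback controller by policy gradient requires many closed-loop rollouts, each of which is sequential in time. DEER [2] and DeepPCR [3] instead treat the whole trajectory as the unknown of a root-finding problem. Every Gauss–Newton (GN) step is then a linear recursion, which can be evaluated in parallel depth $\mathcal O(\log T)$. This pays off only if far fewer than $T$ steps are needed.

The GN iteration is always exact after $T$ steps [4]. Under a uniform bound on Jacobian products, [5] proves global linear convergence with a prefactor that can be exponential in $T$, and shows that the overshoot is small for sufficiently strong contractions. Rates for approximate Jacobians appear in [6], local rates for Broyden updates appear in [7], and Jacobian clipping is used as a stabilizer in [8].

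The closest result is due to Nguyen and Cui [1, Theorem 3.3]. For globally asymptotically and locally exponentially stable closed loops, they prove a horizon-independent linear rate for a clipped iteration started at the equilibrium. Their proof requires the cap to satisfy
$$
a\le\frac{1}{8(L+1)\,b\,(2L+1)^{b-1}},\tag{1}
$$
where $L\ge1$ bounds the Jacobian and the $b$-step map contracts by $1/4$. They describe this cap as conservative, and their experiments use a much larger one or none. These guarantees leave open whether clipping is needed at all from the equilibrium initialization, and how far (1) can be relaxed.

In this paper, we answer both questions. Along the diagonals of the iteration–time plane, the solver is a cascade of copies of the closed loop, coupled with strength at most $a$. Weak coupling attenuates the transient from one copy to the next. Stronger coupling can amplify it until a distant copy is placed exactly at the first state of the trajectory, and the process then repeats forever.

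The contributions are as follows.

1. We give a small-gain condition on the cap that improves (1) exponentially in $b$ (Theorem 3.1).
2. We show that the condition is exact for contractions, with scalar counterexamples, and sharp within a factor $1+1/L\le2$ in terms of $L$ and $b$ (Theorem 3.2). In particular, no positive cap works for all stable closed loops.
3. For every cap above the contraction threshold, we construct a contraction of $\mathbb R^3$ for which horizon-independent convergence from a given initial state is undecidable (Theorem 3.3).

The upper bound is a string-stability argument in the sense of [9], and the pulses resemble those in chains of excitable cells [10]. Trapping Newton's method by prescribing finitely many tangents is classical [11]. The planar encoding of Turing machines is due to Moore [12].

## II. Clipped GN Iteration for Nonlinear Systems

Consider the plant $x_{k+1}=f(x_k)+g(x_k)u_k$ with feedback $u_k=\pi(x_k,\theta)$. We fix $\theta$ and write the closed loop as
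$$
x_{k+1}=F(x_k),\qquad F:\mathbb R^n\to\mathbb R^n\text{ smooth},\qquad F(0)=0 .
$$
Every such $F$ occurs, for instance with $f=0$ and $g=I$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\operatorname{Lip}$ for the global Lipschitz constant. For $0<\rho<1$, $L\ge1$, and an integer $b\ge2$, define
$$
\mathcal C(\rho):=\{F:\operatorname{Lip}F\le\rho\},\qquad
\mathcal S(L,b):=\{F:\operatorname{Lip}F\le L,\ \operatorname{Lip}F^b\le\tfrac14\},
$$
where $n$ is arbitrary, and put $S:=\sum_{j=0}^{b-1}L^j$. Both classes consist of globally exponentially stable systems, so they satisfy the assumptions of [1].

For a cap $a>0$, the iteration of [1] is
$$
\xi_{k+1}^{(i+1)}=F(\xi_k^{(i)})+B_a(\xi_k^{(i)})\bigl(\xi_k^{(i+1)}-\xi_k^{(i)}\bigr),\qquad
B_a(x):=\frac{a\,\nabla F(x)}{\max\{a,\|\nabla F(x)\|_{\mathrm F}\}},\tag{2}
$$
with $\xi_0^{(i)}=x_0$ and $\xi_k^{(0)}=0$ for $k\ge1$. We include the unclipped GN iteration by setting $B_\infty:=\nabla F$. The value $\xi_k^{(i)}$ does not depend on the horizon, so we define it for all $k\ge0$. For a horizon $T$, let
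$$
\|e^{(i)}\|_\infty:=\max_{k\le T}\|\xi_k^{(i)}-x_k\|,\qquad
N_a(T,\varepsilon):=\min\{i:\|e^{(i)}\|_\infty\le\varepsilon\}.
$$

**Definition 2.1.** The iteration *converges uniformly in the horizon* if $\sup_TN_a(T,\varepsilon)<\infty$ for every $\varepsilon>0$.

The following lemma rewrites (2) as a cascade. Its first assertion is the finite termination property of [4].

**Lemma 2.1.** *We have $\xi_k^{(i)}=x_k$ for $k\le i$. The diagonals $y_i^d:=\xi_{i+d}^{(i)}$ satisfy $y_i^0=x_i$ and, for $d\ge1$,*
$$
y_{i+1}^d=F(y_i^d)+B_a(y_i^d)\bigl(y_{i+1}^{d-1}-y_i^d\bigr),\qquad y_0^d=0.\tag{3}
$$

*Proof.* If iterate $i$ is exact up to time $i$, induction on $k$ shows that the correction in (2) vanishes for $k\le i$. Hence iterate $i+1$ is exact up to time $i+1$. Setting $k=i+d$ in (2) gives (3). ∎

## III. Convergence Thresholds for the Clipped GN Iteration

### A. Convergence Below the Threshold

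By (3), each diagonal starts at the equilibrium and is driven by an additive disturbance. The next theorem bounds the cap in terms of the corresponding gain.

**Theorem 3.1.** *Let $r\in(0,\infty]$, let $g_j\ge0$ decay exponentially, and put $G:=\sum_{j\ge0}g_j$. Suppose that every solution of $y_{i+1}=F(y_i)+w_i$, $y_0=0$, satisfies*
$$
\|y_{i+1}\|\le\sum_{j=0}^ig_j\|w_{i-j}\|\qquad\text{whenever }\|y_0\|,\dots,\|y_i\|\le r.\tag{4}
$$
*Let $x_k\to0$ exponentially, and put $M:=\sup_k\|x_k\|$. Assume $2aG<1$ and, if $r<\infty$, also $aG(M+r)\le r$. Then there are $K>0$ and $c\in(0,1)$, independent of $T$, such that $\|e^{(i)}\|_\infty\le2Kc^i$ for all $i$.*

*Proof.* On diagonal $d\ge1$, the disturbance satisfies
$$
\|w_i\|\le a\bigl(\|y_{i+1}^{d-1}\|+\|y_i^d\|\bigr).
$$
Let $m:=aGM/(1-aG)$. The assumptions give $m\le\min\{M,r\}$, and $aG(M+m)=m$. Induction on $d$, and on $i$ within each diagonal, therefore gives $\|y_i^d\|\le m$ for $d\ge1$. Thus (4) always applies.

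Choose $c<1$ and $K$ such that $\|x_k\|\le Kc^k$ and $a(1+c^{-1})\sum_jg_jc^{-j}\le1$. The same induction gives $\|y_i^d\|\le Kc^i$, because
$$
\|y_{i+1}^d\|\le\sum_{j=0}^ig_j\,aK\bigl(c^{i-j+1}+c^{i-j}\bigr)\le Kc^{i+1}.
$$
Finally, $\|y_i^d-x_{i+d}\|\le2Kc^i$, and Lemma 2.1 completes the proof. ∎

**Corollary 3.1.** *For every $x_0$, the iteration converges uniformly in the horizon in each of the following cases.*

*(i) $F\in\mathcal C(\rho)$ and $\min\{a,\rho\}\le(1-\rho)/2$. The rate is linear if the inequality is strict, and $\mathcal O(i^{-1/2})$ at equality.*

*(ii) $F\in\mathcal S(L,b)$ and $a<3/(8S)$. The rate is linear.*

*Proof.* The telescoping identity
$$
y_{i+1}=\sum_{j=0}^i\bigl[F^j(y_{i-j+1})-F^j(F(y_{i-j}))\bigr]
$$
gives (4) with $r=\infty$ for any $g_j\ge\operatorname{Lip}F^j$. In case (ii), take $g_j=4^{-\lfloor j/b\rfloor}L^{j\bmod b}$, so that $G=4S/3$.

In case (i), take $g_j=\rho^j$. The proof of Theorem 3.1 uses $a$ only as a bound on $\|B_a\|$, so $a$ may be replaced by $\bar a:=\min\{a,\rho\}$. This settles the strict inequality.

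If $2\bar a=1-\rho$, then (3) gives $\|y_{i+1}^d\|\le(1-\bar a)\|y_i^d\|+\bar a\|y_{i+1}^{d-1}\|$. Hence, for $d\ge1$,
$$
\|y_i^d\|\le\sum_{m=0}^{i-1}\binom{m+d-1}{m}\bar a^d(1-\bar a)^m\|x_{i-m}\|.
$$
Each coefficient is $\bar a$ times a binomial probability with $m+d-1$ trials. It is therefore $\mathcal O((m+1)^{-1/2})$, uniformly in $d$. Since $\|x_k\|\le\rho^k\|x_0\|$, the sum is $\mathcal O(i^{-1/2})$. ∎

**Remark 3.1.** A locally exponentially stable $F$ contracts some quadratic norm near the origin, so (4) holds for some $r>0$. Theorem 3.1 therefore supplies a cap for every system considered in [1]. This cap depends on the peak $M$ of the transient, but not on its duration.

### B. Amplification Along the Cascade

Our counterexamples are local modifications of the following maps.

**Definition 3.1.** A *model map* of period $b\ge1$ is a map $H:\mathbb R^n\to\mathbb R^n$ that is smooth away from the origin and satisfies $H(tx)=tH(x)$ for $t\ge0$ and $H^b=\gamma\,\mathrm{id}$ for some $\gamma\in(0,1)$.

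A *relay of level $\alpha$* for $H$ consists of $z\ne0$, integers $q,s\ge1$, and vectors $Y_i^d$, $0\le d\le q$, $0\le i\le s$, such that
$$
Y_i^0=H^i(z),\qquad Y_0^d=0\ \ (d\ge1),\qquad Y_i^q=0\ \ (i<s),\qquad Y_s^q=z,
$$
and, with $\Delta_i^d:=Y_{i+1}^{d-1}-Y_i^d$,
$$
\|Y_{i+1}^d-H(Y_i^d)\|\le\alpha\|\Delta_i^d\|\qquad(1\le d\le q,\ 0\le i<s).\tag{5}
$$

Thus a relay is a finite solution of (3), with freely chosen coupling matrices of norm at most $\alpha$, that hands the state $z$ from diagonal $0$ to diagonal $q$. For linear maps, a resolvent condition guarantees that one exists.

**Lemma 3.1.** *A linear model map $A$ has a relay of level $\alpha$ whenever $2\alpha\|(I-A)^{-1}\|>1$.*

*Proof.* Choose unit vectors $u,v$ such that $h(\zeta):=v^\top(I-\zeta A)^{-1}u$ satisfies $h(1)=\|(I-A)^{-1}\|$. After decreasing $\alpha$, we may assume $\frac12<\alpha h(1)<1$. Put $z:=A^{-1}u$ and $Y_i^0:=A^iz$. For all $d\ge1$ and $i\ge0$, define
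$$
Y_0^d:=0,\qquad Y_{i+1}^d:=AY_i^d-\alpha uv^\top\Delta_i^d .
$$
This infinite array satisfies (5).

Suppose that it is bounded. Then, for fixed $\zeta\in(0,1)$, the numbers $\phi_d:=\sum_{i\ge0}\zeta^iv^\top Y_{i+1}^d$ are bounded in $d$. Summing the recursion gives
$$
\phi_0=h(\zeta),\qquad\bigl(1-\alpha\zeta h(\zeta)\bigr)\phi_d=-\alpha h(\zeta)\,\phi_{d-1}.
$$
For $\zeta$ near $1$, we have $\alpha h(\zeta)>1-\alpha\zeta h(\zeta)>0$. Hence $|\phi_d|\to\infty$, a contradiction.

There are therefore $q,s\ge1$ with $\alpha\|Y_s^{q-1}\|\ge\|z\|$. Truncate the array and replace row $q$ by $(0,\dots,0,z)$. ∎

### C. Traveling Error Pulses

The next lemma realizes the couplings of a relay as Jacobians of one autonomous map, and makes the relay repeat indefinitely.

**Lemma 3.2.** *Let $H$ be a model map of period $b$ with a relay of level $\alpha$. Let $\alpha<\beta<1$ and $\epsilon>0$. There are a smooth $F$ with $F(0)=0$ and an initial state $x_0$ such that the following hold for the unclipped iterates.*

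*(i) $\operatorname{Lip}F\le\max\{\operatorname{Lip}H+\epsilon,\beta\}$. If $b\ge2$, then also $\operatorname{Lip}F^b\le\gamma+\epsilon$.*

*(ii) The points $y_i^d$ form a bounded set. On a ball of fixed radius around each of them, $F$ is affine and $\|\nabla F\|_{\mathrm F}\le\beta$.*

*(iii) There is $\varepsilon_1>0$ such that, for every $m\ge0$, some $d\le qm/s$ satisfies $\|y_m^{d+1}-F(y_m^d)\|\ge\varepsilon_1$.*

*Proof.* We choose positive parameters $\eta,\lambda,r_1,r_2$ in this order, each sufficiently small given the earlier ones. The letter $C$ denotes constants independent of these four parameters.

Both $H$ and $H^{-1}=\gamma^{-1}H^{b-1}$ are Lipschitz. Put $\kappa:=\gamma^{1/b}$ and $V(x):=\sum_{j=0}^{b-1}\kappa^{-j}\|H^j(x)\|$. Then
$$
V(H(x))=\kappa V(x),\qquad\|x\|\le V(x)\le C\|x\|.
$$
Consequently, the *orbit* $\{H^j(x):j\in\mathbb Z\}$ of any $x\ne0$ consists of distinct points and accumulates only at the origin.

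*Cutoff function.* Choose $\sigma\in(0,1)$ and a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,\sigma]$, $\chi=1$ on $[1,\infty)$, and $t\chi'(t)\le\eta$. A sufficiently slow step in the variable $\ln t$ has these properties. Define
$$
\Psi_\varrho(x):=\bigl(1-\chi(\|x\|/\varrho)\bigr)x .
$$
This map is the identity for $\|x\|\le\sigma\varrho$ and vanishes for $\|x\|\ge\varrho$. With $t=\|x\|/\varrho$, its Jacobian is $(1-\chi(t))I-t\chi'(t)xx^\top/\|x\|^2$. In particular, $\operatorname{Lip}\Psi_\varrho\le1$.

*General position.* By (5), we can write $Y_{i+1}^d=H(Y_i^d)+E_i^d\Delta_i^d$ with $\|E_i^d\|\le\alpha$. Recompute the rows $1\le d<q$ from this recursion, one entry at a time. Move each new entry slightly so that it avoids the origin, the orbit of $z$, and the orbits of the earlier nonzero entries.

At each step $\Delta_i^d\ne0$, so a small enough move ensures
$$
\|Y_{i+1}^d-H(Y_i^d)\|<\beta\|\Delta_i^d\|.\tag{6}
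$$
If all moves are small, then (6) also holds in row $q$, because the entries of row $q-1$ that it involves are nonzero and $\|z\|<\beta\|Y_s^{q-1}\|$.

Next we replace the zero entries. Set $Y_0^d:=\lambda^dz$ for $1\le d\le q$. For $0<i<s$, choose $Y_i^q$ with norm between $\lambda^q\|z\|$ and $2\lambda^q\|z\|$. The strict inequalities (6) persist for small $\lambda$. By avoiding a discrete set of values for $\lambda$ and for each $Y_i^q$, we arrange that all entries with $d\ge1$ lie on pairwise distinct orbits.

Let $\mathcal P:=\{Y_i^d:1\le d\le q,\ 0\le i<s\}$. Call $Y_s^1,\dots,Y_s^q=z$ the *release points*. They do not depend on $\lambda$.

*Definition of $F$.* Put $r:=\lambda^{q+1/2}$. All entries of the array, and their images under $H^{\pm1}$, have norm at least $\lambda^{-1/2}r/C$. Define
$$
H_0(x):=\chi(\|x\|/r)H(x)+\lambda\Psi_{\sigma r}(x),\qquad O:=\{x:\|x\|\le\sigma^2r/2\}.
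$$
The map $H_0$ is smooth, equals $H$ for $\|x\|\ge r$, and equals $\lambda x$ near $O$. At most one of its two terms is nonzero at any point, so $V(H_0(x))\le\kappa V(x)$ for $\lambda\le\kappa$.

Follow each release point under $H_0$ until it enters $O$, and let $\mathcal W$ be the finite set of points visited before entry. A point of $\mathcal W$ either lies on the orbit of a release point or has norm at most $Cr$. Hence $\mathcal W\cap\mathcal P=\emptyset$. Put $x_0:=H^{-1}(z)$ and
$$
\mathcal Z:=\mathcal P\cup H(\mathcal P)\cup H^{-1}(\mathcal P)\cup\mathcal W\cup\{x_0\}.
$$
By general position, $\mathcal P$ contains neither $x_0$ nor a point of $H(\mathcal P)$.

Choose $r_1$ so that the closed balls of radius $r_1$ around the points of $\mathcal Z$ are disjoint from one another and from $O$. Take $r_2<\sigma r_1$ and define
$$
P(x):=x-\sum_{p\in\mathcal Z}\Psi_{r_1}(x-p),\qquad F_0:=H_0\circ P,\qquad
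F(x):=F_0(x)+\sum_{p\in\mathcal P}D_p\Psi_{r_2}(x-p),
$$
where, for $p=Y_i^d$,
$$
D_p:=\frac{\bigl(Y_{i+1}^d-H(p)\bigr)(\Delta_i^d)^\top}{\|\Delta_i^d\|^2}.
$$
By (6), $\|D_p\|_{\mathrm F}<\beta$. The map $F_0$ is constant within distance $\sigma r_1$ of each point of $\mathcal Z$, and $F(x)=\lambda x$ near $O$.

*Repetition of the relay.* Suppose that a diagonal is at $x$ and that the new value of the preceding diagonal is $v$. By (3), its next value is
$$
\begin{cases}
\lambda v,&x\in O,\\
H_0(x),&x\in\mathcal W,\\
Y_{i+1}^d,&x=Y_i^d\in\mathcal P\text{ and }v=Y_{i+1}^{d-1}.
\end{cases}\tag{7}
$$
We claim that, for every $j\ge0$,
$$
y_{1+js}^{jq+d}=\lambda^dz\qquad\text{for all }d\ge0.\tag{8}
$$
For $j=0$, this follows from $F(x_0)=z$ and the first rule in (7).

Assume (8) for some $j$, and consider the iterations $1+js+i$ with $0\le i\le s$. By the second rule, diagonal $jq$ follows $H^i(z)=Y_i^0$, whatever the earlier diagonals do. By the third rule, diagonal $jq+d$ follows $Y_i^d$ for $1\le d\le q$. By the first rule, diagonal $(j+1)q+l$ equals $\lambda^lY_i^q$ for $l\ge1$. That rule keeps applying because, for $i<s$, these values have norm at most $2\lambda^{q+1}\|z\|\le\sigma^2r/2$. Since $Y_s^q=z$, we obtain (8) for $j+1$.

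At iteration $m=1+js+i$ with $i<s$, we have
$$
y_m^{jq+1}-F(y_m^{jq})=Y_i^1-H^{i+1}(z)\ne0 .
$$
Also $y_0^1-F(y_0^0)=-z$. Only finitely many vectors occur here, which proves (iii).

*Decay behind the pulse.* Every diagonal reaches a release point, no earlier than its predecessor does, and then follows $H_0$ into $O$. We show by induction on the diagonal that it stays there. This is clear for diagonal $0$.

Suppose that a later diagonal enters $O$ exactly $l$ steps after its release. It follows $H$ until its norm is at most $r$, so $\kappa^l\le Cr$. From the time of entry onward, its predecessor either lies in $O$ or has followed $H_0$ for at least $l$ steps since release. In both cases the predecessor has norm at most $Cr$. Since $\lambda Cr\le\sigma^2r/2$, the first rule in (7) keeps the diagonal in $O$.

Thus every $y_i^d$ lies in $O\cup\mathcal P\cup\mathcal W\cup\{x_0\}$. Near these sets, $F$ is affine with Jacobian $\lambda I$, $D_p$, or $0$. Taking $\sqrt n\,\lambda\le\beta$ proves (ii).

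*Lipschitz bounds.* Call the balls of radius $r_2$ around the points of $\mathcal P$ *bumps*. In a bump, $\|\nabla F\|\le\beta$. Elsewhere, $\|\nabla F\|\le(1+\eta)^2\operatorname{Lip}H$. This gives the first part of (i).

Let $b\ge2$ and $\lambda\le\eta$. Fix any $u_0$, put $u_l:=F^l(u_0)$, and consider
$$
\nabla F^b(u_0)=\nabla F(u_{b-1})\cdots\nabla F(u_0).
$$
All factors are bounded by $C$. There are four cases.

1. Some $u_l$ with $l<b-1$ lies in the bump at $p$. Then $u_{l+1}$ is within $r_2$ of $H(p)\in\mathcal Z\setminus\mathcal P$. Hence $\nabla F(u_{l+1})=0$, and the product vanishes.

2. Only $u_{b-1}$ lies in a bump, say at $p$. Since $H_0$ maps the ball of radius $r$ into the ball of radius $Cr$, we must have $P(u_{b-2})=H^{-1}(u_{b-1})$. For small $r_2$, this point is within $\eta\sigma r_1$ of $p':=H^{-1}(p)$. The map $P$ preserves each of the $r_1$-balls and fixes their complement. Hence $t:=\|u_{b-2}-p'\|/r_1$ satisfies $t\le1$ and $t\chi(t)\le\eta\sigma$, which forces $\chi(t)\le\eta$. Therefore $\|\nabla P(u_{b-2})\|\le2\eta$, and the product has norm at most $C\eta$.

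3. No $u_l$ lies in a bump, and $\|P(u_l)\|\le\sigma r$ for some $l$. That factor has norm at most $(1+\eta)\lambda$, so the product has norm at most $C\eta$.

4. None of the above holds. Then $u_{l+1}$ is a positive multiple of $H(P(u_l))$ for $l<b-1$. As $r_1\to0$, the change of direction caused by $P$ tends to zero uniformly. Both $\nabla H(x)$ and the direction of $H(x)$ are uniformly continuous functions of the direction of $x$. Hence, for small $r_1$, each $\nabla F(u_l)$ is within $C\eta$ of $t_l\nabla H(H^l(u_0))$ for some $t_l\in[0,1]$. Since $\nabla H^b=\gamma I$, the product has norm at most $\gamma+C\eta$.

Taking $\eta$ small completes the proof. ∎

The pulse does not rely on exact tuning, because a GN step is unchanged when its linearization point moves within a region where $F$ is affine.

**Lemma 3.3.** *Let $F$ and $x_0$ be as in Lemma 3.2, and let $a_0>\beta$. There are $\delta,\varepsilon>0$ with the following property. If $\tilde F$ is smooth and*
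$$
\tilde F(0)=0,\qquad\sup_x\|\nabla\tilde F(x)-\nabla F(x)\|\le\delta,\qquad\|\tilde x_0-x_0\|\le\delta,\tag{9}
$$
*then the iteration for $(\tilde F,\tilde x_0)$ satisfies*
$$
N_a(T,\varepsilon)>\frac{s}{s+q}(T-1)\qquad\text{for all }T\ge1\text{ and }a\in[a_0,\infty].
$$

*Proof.* Let $R:=1+\sup\|y_i^d\|$. Take $\varrho\le\min\{1,\varepsilon_1/4\}$ smaller than the radius in Lemma 3.2(ii). Choose $\delta$ such that
$$
3\delta R\le(1-\beta)\varrho,\qquad\beta+\sqrt n\,\delta\le a_0 .
$$
We show by induction that the perturbed diagonals satisfy $\|\tilde y_i^d-y_i^d\|\le\varrho$. This holds for $i=0$.

Suppose that $\tilde x$ and $\tilde v$ are within $\varrho$ of $x=y_i^d$ and $v=y_{i+1}^{d-1}$. No clipping occurs at $\tilde x$. Since $F$ is affine near $x$,
$$
F(\tilde x)+\nabla F(\tilde x)(\tilde v-\tilde x)=y_{i+1}^d+\nabla F(x)(\tilde v-v).
$$
Replacing $F$ by $\tilde F$ changes the left side by at most $3\delta R$. The new deviation is therefore at most $\beta\varrho+3\delta R\le\varrho$. Likewise $\|\tilde F(\tilde x)-F(x)\|\le\varrho$, which handles diagonal $0$.

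For $m$ and $d$ as in Lemma 3.2(iii), it follows that $\|\tilde y_m^{d+1}-\tilde F(\tilde y_m^d)\|\ge\varepsilon_1/2$. If $m+d+1\le T$, this residual is at most $(1+\operatorname{Lip}F+\delta)\|e^{(m)}\|_\infty$. The condition $m+d+1\le T$ holds for all $m\le s(T-1)/(s+q)$. Any $\varepsilon<\varepsilon_1/(2(1+\operatorname{Lip}F+\delta))$ now works. ∎

### D. Sharpness of the Threshold

We say that $F$ *fails robustly from $a_0$* if there are $x_0$ and $c,\delta,\varepsilon>0$ such that $N_a(T,\varepsilon)>c(T-1)$ for all $T$, all $a\in[a_0,\infty]$, and all pairs satisfying (9). The following theorem is the converse of Corollary 3.1.

**Theorem 3.2.**

*(i) If $\frac13<\rho<1$ and $a_0>(1-\rho)/2$, then some scalar $F\in\mathcal C(\rho)$ fails robustly from $a_0$. Consequently, (2) converges uniformly in the horizon for all $F\in\mathcal C(\rho)$ and all $x_0$ if and only if*
$$
\min\{a,\rho\}\le\frac{1-\rho}{2}.
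$$

*(ii) If $L\ge1$, $b\ge2$, and*
$$
a_0>\Bigl(1+\frac1L\Bigr)\frac{3}{8S},
$$
*then some $F\in\mathcal S(L,b)$ on $\mathbb R^b$ fails robustly from $a_0$.*

*(iii) If $b\ge2$, $L^{b/4}>2$, and $a_0>2L^{-b/4}$, then some $F\in\mathcal S(L,b)$ on $\mathbb R^2$ fails robustly from $a_0$, with $N_a(T,\varepsilon)>(1-2/b)(T-1)$.*

*Proof.* In each case, we give a model map that satisfies the bounds of the class strictly and has a relay of level $\alpha<\min\{a_0,1\}$. Lemmas 3.2 and 3.3 then apply with $\alpha<\beta<\min\{a_0,1\}$.

*(i) Contractions.* Since $(1-\rho)/2<\min\{a_0,\rho\}$, we can choose $0<\rho'<\rho$ and
$$
(1-\rho')/2<\alpha<\beta<\min\{a_0,\rho\}.
$$
By Lemma 3.1, $H(y):=\rho'y$ has a relay of level $\alpha$. Since $\beta<\rho$, the resulting map lies in $\mathcal C(\rho)$. The equivalence follows from Corollary 3.1(i), because $\rho\le(1-\rho)/2$ exactly when $\rho\le\frac13$.

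*(ii) Weighted cyclic shift.* Let $\mathbf e_0,\dots,\mathbf e_{b-1}$ be the standard basis, and define
$$
A\mathbf e_j:=L\mathbf e_{j+1}\quad(j<b-1),\qquad A\mathbf e_{b-1}:=\tfrac14L^{1-b}\mathbf e_0 .
$$
Then $\|A\|=L$, $A^b=\frac14I$, and $(I-A)^{-1}=\frac43\sum_{j<b}A^j$. The last matrix is entrywise nonnegative, and its $(m,j)$ entry is $\frac43L^{m-j}$ for $m\ge j$.

Put $t:=1/L$ and $Z:=\sum_{k<b}t^{2k}$. Testing with the vectors $u_j=t^j$ and $v_m=t^{b-1-m}$ gives
$$
\|(I-A)^{-1}\|\ge\frac43\,\frac{L^{b-1}}{Z}\sum_{k=0}^{b-1}(k+1)t^{2k}.
$$
The arithmetic–geometric mean inequality gives $Z\ge bt^{b-1}$. Hence
$$
(1-t^2)\sum_{k=0}^{b-1}(k+1)t^{2k}=Z-bt^{2b}\ge Z(1-t^b).
$$
For $L>1$, and by continuity for $L=1$, we conclude that
$$
\|(I-A)^{-1}\|\ge\frac{4S}{3(1+1/L)}.
$$
The threshold in (ii) is at most $3/8$, so we can pick $\alpha$ strictly between it and $\min\{a_0,1\}$. For $\mu<1$ close to $1$, Lemma 3.1 applies to $H:=\mu A$.

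*(iii) Planar rotation with overshoot.* Take $\gamma<\frac14$ close to $\frac14$, and put
$$
\omega:=\frac{2\pi}{b},\qquad R:=\frac{b\ln L}{8\cos(\pi/2b)},\qquad w(\varphi):=R\bigl(\cos\varphi-\cos(\varphi+\omega)\bigr).
$$
In polar coordinates, define $H(r,\varphi):=(\gamma^{1/b}e^{w(\varphi)}r,\ \varphi+\omega)$. The exponents telescope, so $H^b=\gamma\,\mathrm{id}$.

In orthonormal polar frames, the Jacobian is
$$
\gamma^{1/b}e^{w}\begin{bmatrix}1&w'\\0&1\end{bmatrix},
$$
whose norm is at most $e^{w+|w'|/2}$. The function $w$ is a sinusoid of amplitude $2R\sin(\pi/b)\le\frac\pi4\ln L$. Therefore $\operatorname{Lip}H\le L^{\pi\sqrt5/8}<L$.

Let $s:=\lfloor b/2\rfloor$, and let $z$ be the unit vector at angle $\varphi_0:=(\pi-s\omega)/2\in[0,\pi/2b]$. Then
$$
\|H^s(z)\|=\gamma^{s/b}e^{2R\cos\varphi_0}\ge\sqrt\gamma\,L^{b/4}.
$$
This gives a relay with $q=1$ and level $\alpha=\gamma^{-1/2}L^{-b/4}<\min\{a_0,1\}$. Finally, $s/(s+1)\ge1-2/b$. ∎

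**Remark 3.2.** Every Jacobian evaluated in these examples has Frobenius norm at most $a_0$. The lower bounds therefore hold for any clipping rule that leaves such Jacobians unchanged, including spectral and entrywise clipping at level $a_0$ or higher. The scalar example also covers the diagonal approximation of [4]. For unclipped GN, part (i) shows that the good behavior under strong contraction observed in [5] ends exactly at $\rho=1/3$.

**Remark 3.3.** Replacing $F(x)$ by $RF(x/R)$ and $x_0$ by $Rx_0$ rescales the iterates and preserves both classes. Thus either the second derivative of $F$ or the initial state can be made arbitrarily small. They cannot both be small, because the local convergence theory of [1] then applies.

### E. Undecidability Above the Threshold

One might hope for a finer test that identifies the instances tolerating a larger cap. The next theorem rules out an exact algorithmic test.

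**Theorem 3.3.** *Let $\frac13<\rho<1$ and $a_0>(1-\rho)/2$, and fix a Turing machine. There are a computable $\mathbf F\in\mathcal C(\rho)$ on $\mathbb R^3$, constants $c_1,c_2,\varepsilon_0>0$, and a computable assignment of rational initial states to the inputs of the machine with the following property. If the machine runs for $\tau\in\{0,1,\dots,\infty\}$ steps on an input, then from the corresponding state*
$$
c_1\min\{T,\tau+1\}\le N_a(T,\varepsilon)\le c_2\min\{T,\tau+1\}
$$
*for all $T\ge1$, $a\in[a_0,\infty]$, and $0<\varepsilon\le\varepsilon_0$. In particular, for a universal machine, it is undecidable whether the iteration for $\mathbf F$ converges uniformly in the horizon from a given rational state.*

*Proof.* We let the scalar pulse carry the configuration of the machine in two additional coordinates.

*Encoding.* Following [12], represent states and tape symbols by distinct even digits in a sufficiently large base, with the blank represented by $0$. A configuration with state $Q$ and tape $(\ldots,t_{-1},t_0,t_1,\ldots)$, scanned at $t_0$, has the rational code
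$$
c=(0.Qt_{-1}t_{-2}\ldots,\ \ 0.t_0t_1\ldots)\in[0,1]^2 .
$$
Codes with different triples $(Q,t_{-1},t_0)$ lie in disjoint closed rectangles. On each nonhalting rectangle, one step of the machine is an affine map. Extend these maps to a smooth compactly supported $\Phi:\mathbb R^2\to\mathbb R^2$. Let $\omega:\mathbb R^2\to[0,1]$ be smooth and compactly supported, equal to $1$ on the nonhalting rectangles and $0$ on the halting ones.

*Stopping the pulse.* Carry out the construction of Lemma 3.2 with $H(y)=\rho'y$ and the constants from Theorem 3.2(i), making one addition after $\lambda$ is chosen. Let $v_i:=H^i(Y_s^{q-1})$, and let $l\ge1$ be the first index with $|v_l|\le\lambda^{q-1/4}$. For small $\lambda$, the points $v_0,\dots,v_l$ have modulus greater than $r$, so they are successive states of row $q-1$.

Choose $Z_0,\dots,Z_{l-1}$ on distinct new orbits, with moduli between $\lambda^q|z|$ and $2\lambda^q|z|$, and put $Z_l:=0$. For $i<l$, add $Z_i$ to $\mathcal P$ with slope
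$$
D_{Z_i}:=\frac{Z_{i+1}-\rho'Z_i}{v_{i+1}-Z_i}=\mathcal O(\lambda^{1/4}).
$$

Suppose that row $q$ of some relay is sent to $Z_0$ instead of $z$. It then passes through $Z_1,\dots,Z_l=0$. Afterward its modulus is at most $\lambda^{q+3/4}\le\sigma^2r/2$, so it remains in $O$. The later diagonals never leave $O$, and the earlier ones decay as in Lemma 3.2. Thus all diagonals lie in $O$ after a bounded number of further iterations.

*The three-dimensional map.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth and compactly supported, equal to $1$ near $O\cup\{x_0\}$ and $0$ near $\mathcal P\cup\mathcal W$. For a small $\nu>0$, chosen after $r_1$ and before $r_2$, put $\Pi:=\Psi_{2\nu/\sigma}$ on $\mathbb R^2$. Define
$$
\mathbf F(y,p):=\bigl(F_0(y),\ \lambda\vartheta(y)\Pi(p)\bigr)+\sum_{Y\in\mathcal P}\Psi_{r_2}(y-Y)\,W_Y(p).
$$
Here $W_Y(p):=(D_Y,0)$, except in row $q$. For $Y=Y_i^q$ with $i<s-1$, set
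$$
W_Y(p):=\bigl(D_Y,\ \Pi(p)/\Delta_i^q\bigr).
$$
For $Y=Y_{s-1}^q$, write $c:=p/(\lambda^{q+1}\nu)$ and set
$$
W_Y(p):=\frac{\omega(c)\,\bigl(z,\lambda\nu\Phi(c)\bigr)+(1-\omega(c))\,(Z_0,0)-(\rho'Y,0)}{\Delta_{s-1}^q}.
$$
The first component of this last vector is a convex combination of $D_Y$ and a number of order $\lambda^q$. The $p$-components of all the $W_Y$ are $\mathcal O(\nu)$. Hence $\|W_Y\|\le\beta$ for small $\nu$.

In $\nabla\mathbf F$, the terms involving $F_0'$ and $\Psi_{r_2}'W_Y$ have disjoint supports. Together they have norm at most $\max\{(1+\eta)^2\rho',\beta\}$. The remaining terms have norm at most $\lambda+\mathcal O(\nu)+\mathcal O(r_2)$, where each implied constant depends only on parameters chosen earlier. Thus $\mathbf F\in\mathcal C(\rho)$.

Every choice above is constrained only by open conditions and the avoidance of discrete sets. We may therefore use rational parameters and computable cutoffs, so that $x_0$ is rational and $\mathbf F$ is computable.

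*Simulation.* For $Y\in\mathcal P$, we have
$$
\mathbf F(Y,p)=(\rho'Y,0),\qquad\nabla\mathbf F(Y,p)=[\,W_Y(p)\ \ 0\ \ 0\,].
$$
For $y\in\mathcal W$, the value is $(H_0(y),0)$ and the Jacobian vanishes. Near $\mathbf O:=O\times\{\|p\|<2\nu\}$, we have $\mathbf F=\lambda\,\mathrm{id}$. For small $\lambda$, none of these Jacobians is clipped.

Let $c^{[j]}$ be the code after $j$ steps of the machine, and start from $(x_0,\nu c^{[0]})$. The first relay begins at $(z,\lambda\nu c^{[0]})$. Suppose that relay $j$ begins at $(z,\lambda\nu c^{[j]})$. Its first coordinates follow (7). Its row $q$ starts with $p=\lambda^{q+1}\nu c^{[j]}$ and retains that value until its last step. That step leads to $(z,\lambda\nu c^{[j+1]})$ if $c^{[j]}$ is nonhalting, and to $(Z_0,0)$ otherwise.

Exactly $\tau+1$ relays are therefore run. The residual argument of Lemma 3.3, applied to the first coordinate, gives
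$$
N_a(T,\varepsilon)>\min\Bigl\{(\tau+1)s,\ \frac{s(T-1)}{s+q}\Bigr\}
$$
for all $\varepsilon$ below a constant independent of the input. Since $N_a$ is an integer, the lower bound follows.

If $\tau<\infty$, all diagonals lie in $\mathbf O$ after $(\tau+1)s+\mathcal O(1)$ iterations. The next iterate is exact, because $\mathbf F$ is linear there. Together with $N_a\le T$, this proves the upper bound. Uniform convergence in the horizon is thus equivalent to halting. ∎

## IV. Consequences for the Lorenz-96 Example

Consider the lossless Lorenz-96 system of [1] at its initial parameters: $n=16$, sampling period $h=0.01$, and unit gains and saturation levels. Its Jacobian at the origin is $0.99I$. This forces $b\ge138$, so (1) requires $a<10^{-68}$.

For these parameters, [1, Proposition 4.1] gives
$$
\|F(x)\|\le\Bigl(1-h\,\frac{\tanh\|x\|}{\|x\|}\Bigr)\|x\|.
$$
If $\|x_0\|\le16$, then (4) holds with $r=16\ge M$ and $g_j=(1-h\tanh(16)/16)^j$. Theorem 3.1 therefore certifies every cap $a\le3\times10^{-4}$.

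The experiments in [1] use $a=0.7\sqrt n=2.8$, which exceeds the threshold of Theorem 3.2(ii) for all $L\ge1$ and $b\ge2$. This does not mean that the cap fails on that particular system. It means that any proof of its success must use more than the constants $L$ and $b$.

## V. Conclusions

For the clipped GN iteration started at the equilibrium, the critical cap over all smooth $\rho$-contractions with $\rho>1/3$ is exactly $(1-\rho)/2$. Over $\mathcal S(L,b)$, it lies between $3/(8S)$ and $(1+1/L)\,3/(8S)$. The base $2L+1$ in the bound of Nguyen and Cui can thus be lowered to $L$, and no further. Larger caps admit robust error pulses that force $\Omega(T)$ iterations, and for contractions these pulses make horizon-independent convergence undecidable.

The remaining factor $1+1/L$ and the exact exponent in fixed dimension are not determined here. The lower bounds also do not cover line searches or caps that tend to zero during the iteration.
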